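# Trading Memory for Online Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-parametric policy stores part of its knowledge in parameters and recomputes the rest by planning with a model. We determine how much storage planning can replace. Consider a task with $N$ states and $A$ actions, and an agent that stores arbitrary bits about it and makes $T$ model calls per decision. Suppose the model is used through rollouts, as in model-predictive control and tree search. For deterministic finite-horizon goal-reaching tasks, the least memory that guarantees optimal control is then

$$(1+o(1))\,\frac{N}{\log_A T}$$

as $\log_A T\to\infty$, for all budgets up to $N/(A\ln^6N)$. H-step lookahead with a sparse terminal value function attains this bound, so no other stored representation or rollout planner improves even its leading constant. The same rate holds for stochastic discounted MDPs with a sufficiently long horizon, up to factors polylogarithmic in the number of actions, the horizon and the inverse accuracy. We also show that rollouts are the cause of this limit: in finite deterministic MDPs, a planner that may query any state attains a power law. On two-action goal tasks with $N/\log^2N$ bits of memory, it needs $\exp(O((\log\log N)^2))$ calls, where every rollout planner needs $N^{1-o(1)}$.

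## 1 Introduction

Many reinforcement learning (RL) agents choose actions by rolling out a dynamics model and scoring the final states with a stored value function [1, 2, 3]. These H-step lookahead policies lie between two extremes. A parametric policy needs no model at deployment, but on a general task it amounts to a table of $N\log A$ bits. A pure planner stores nothing, but it may have to examine the whole task. The appeal of combining them is that moderate amounts of both resources might suffice.

Sikchi, Zhou and Held [1] support this design with a bound showing that lookahead reduces the effect of errors in a given terminal value function. Their bound leaves the underlying resource question open. How much less does an agent need to know because it can plan? Is a terminal value function the right thing to store, and is lookahead the right way to use the model? Experience elsewhere suggests a generous exchange rate. Korf [4] conjectured that search time is inversely proportional to the size of a stored heuristic, and Jones [5] measured a power law between training and search in board games.

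We answer these questions in the worst case, with no restriction on what is stored. **First**, we find the exact exchange rate for planning by rollouts on goal-reaching tasks. A budget of $T$ calls divides the size of the policy table by $\log T$, and H-step lookahead is optimal including the leading constant. The main work is the lower bound, which holds even when the planner may inspect a $1/\mathrm{polylog}(N)$ fraction of a two-action task at every step. **Second**, we attain the same rate, up to logarithmic factors, in every stochastic discounted MDP. **Third**, we give a planner for finite deterministic tasks that is almost exponentially more efficient than any rollout planner. It uses model calls away from the current rollouts to recover, from a short string, a large set of states that can be pruned.

## 2 Related Work

**Lookahead and model-based RL.** Analyses of H-step lookahead bound its loss in terms of value and model errors [1, 2], or bound the regret of learning with it [6]. They do not optimize over what is stored. With nothing stored, sparse sampling costs exponentially many calls in the horizon, and a tree with one rewarding leaf shows that this is necessary [7]. That example says little about memory, since the path to the leaf takes only $\log N$ bits. Disjoint copies of it give a lower bound of roughly $N/T$ bits. Our rollout access is the local simulator access of [8]. Dong et al. [9] and Ghugare et al. [10] construct tasks on which planning or additional computation makes policies more expressive. We ask what can be guaranteed on all tasks.

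**Memory-based heuristics.** Korf's conjecture [4], tested by Holte and Hernádvölgyi [11], concerns pattern databases for combinatorial puzzles. Our results do not contradict it in those domains. They show that no polynomial law of this kind holds for forward search in general.

**Algorithms with preprocessing.** Storing a short string about an oracle is a classical topic in cryptography [12, 13, 14]. The standard lower-bound methods, compression [13] and presampling [15], lose a factor of $T$. For inverting a function on $N$ points they give about $N/T$ bits, and substantial improvements with unrestricted queries would imply new circuit lower bounds [16]. We use the structure of rollouts to replace this loss by $\log T$. We know of no earlier bound of this strength for planning.

Our upper bounds borrow sparse sampling [7], random hitting sets for long paths [17], and the inversion theorem of Fiat and Naor [14]. Using that theorem to search implicitly represented sets is an existing technique [18, 19]. Our contribution there is a recursive construction of pruning sets to which it applies.

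## 3 Preliminaries

An MDP $(\mathcal S,\mathcal A,p,r,\rho_0)$ has $N\ge2$ states, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$ and initial distribution $\rho_0$. The discount is $\gamma\in[1/2,1)$, and $L=1/(1-\gamma)$. We write $J^\pi$ for the expected discounted return of $\pi$, and $J^*,V^*,Q^*,\pi^*$ for the optimal return, values and a deterministic optimal policy. A model call at $(s,a)$ returns $r(s,a)$ and an independent sample from $p(\cdot\mid s,a)$. We use $\log$ for base 2. The constants $c,C>0$ are absolute unless stated otherwise and may change between occurrences.

**Semi-parametric agents:** A $(B,T)$-agent consists of a trainer and a controller, which share a random seed independent of the task.

- The *trainer* sees the entire MDP and outputs $\theta\in\{0,1\}^B$.
- The *controller* receives $\theta$ and runs one episode, making at most $T$ model calls before each action. It may remember the whole episode.

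Computation other than model calls is free. A **rollout agent** may call the model only at states already seen during the episode, either in the environment or as model outputs. A **free-query agent** may call it at any state.

Shooting methods, LOOP [1], Monte Carlo tree search and forward A* are rollout planners. Their actors, critics and heuristics make up $\theta$. The model is exact and is not charged to $B$.

**Goal tasks:** A *layering* of depth $\ell\ge1$ is a partition $\mathcal S=\mathcal S_0\cup\dots\cup\mathcal S_\ell$, known to the agent. In a *goal task*, episodes start in $\mathcal S_0$, transitions are deterministic and lead from $\mathcal S_i$ to $\mathcal S_{i+1}$, and the states of $\mathcal S_\ell$ are absorbing. The reward is 1 on a set of goal states in $\mathcal S_\ell$ and 0 elsewhere.

A state is *live* if a goal can be reached from it, and *dead* otherwise. Every successor of a dead state is dead. The ratio $J^\pi/J^*$ is the probability of reaching a goal given a live start.

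## 4 H-step Lookahead with Bounded Memory and Planning

Put $h=\log_AT$, which is roughly the depth of a full search with budget $T$. We begin with what lookahead achieves.

**Lemma 1.** *Suppose $H=\lfloor\log_A(T/3)\rfloor\ge1$. For every layering, a rollout agent with budget $T$ and at most $N/H$ bits is optimal on all goal tasks.*

*Proof.* Group the layers by their index modulo $H$, and take the group with the fewest states. For each of its at most $N/H$ states, store whether it is live. This bit determines $V^*$ at that state.

The controller expands all action sequences up to the next stored layer, or up to the last layer if that comes first. It plays the first action of a sequence ending in a live state, if there is one. Expansion takes at most $2A^H$ calls, and identifying goals takes at most $A^H$ more. From a live state, the next state is always live. ∎

This scheme has many apparent competitors. One could store an actor that narrows the search, weak hints at every state, or parity checks relating different states. Our main theorem shows that none of them does better.

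Let $\mathcal H$ be the binary entropy in bits, and define
$$\psi(\alpha)=\mathcal H(\alpha/2)-\tfrac12\mathcal H(\alpha).$$
We have $\psi(0)=0$, $\psi(1)=1$ and $\psi'(\alpha)=\frac12\log\frac{2-\alpha}{1-\alpha}\ge\frac12$. In particular, $\psi$ is increasing and $\psi(\alpha)\ge\alpha/2$.

**Theorem 1** (Memory needed by rollout agents). *For every $\xi>0$ there are $C_\xi$ and $N_\xi$ with the following property. Let $N\ge N_\xi$ and $1\le T\le N/(A\ln^6N)$. There is a layering of $N$ states with*
$$\ell+1\le h+C_\xi\ln(2+h)$$
*such that, for every $\alpha\in[0,1]$, a $(B,T)$ rollout agent achieving $J^\pi\ge\alpha J^*$ on all its goal tasks must have*
$$B\ \ge\ (\psi(\alpha)-\xi)\,\frac{N}{\ell+1}.$$
*This holds even if $\rho_0$ is fixed to be uniform on $\mathcal S_0$.*

*Proof.* See Appendices A.1 and A.2. ∎

The hard task consists of many combination locks that share their dead states. A planner sees a great many of these states, and $\theta$ can depend on all of them jointly. We show that, even so, $\theta$ and the entire rollout tree reveal only about $B/W$ bits on whether the start is live, where $W$ is the width of a layer. An optimal controller needs almost one bit.

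Lemma 1 and Theorem 1, with $\xi$ arbitrarily small, give the exact rate.

**Corollary 1** (Optimality of H-step lookahead). *Let $B_{\rm goal}(N,A,T)$ be the least $B$ such that, for every layering, some $(B,T)$ rollout agent is optimal on all goal tasks. If $\log_AT\to\infty$ and $T\le N/(A\ln^6N)$, then*
$$B_{\rm goal}(N,A,T)=(1+o(1))\,\frac{N\log A}{\log T}.$$

General MDPs have cycles, random transitions and real values, but the dependence on $N$ and $T$ persists. Let $B_\epsilon$ be the least $B$ for which some $(B,T)$ rollout agent satisfies $J^*-J^\pi\le\epsilon L$ on every MDP with the given $N$, $A$ and $\gamma$.

**Theorem 2** (Stochastic discounted MDPs). *Let $\epsilon\in(0,1)$, $T\ge2$ and $\Lambda=\ln(2AL/\epsilon)$. Then*
$$B_\epsilon\le\Big\lceil \frac{C\,N\Lambda^3}{\ln T}\Big\rceil .$$
*If in addition $N\ge C$, $T\le N/(A\ln^6N)$, $\epsilon\le1/16$ and $L\ge C(1+h)$, then $B_\epsilon\ge cN/(1+h)$.*

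*Proof.* See Appendix A.3. ∎

The upper bound uses a stationary policy that replans at every step. If only a model with total variation error $\epsilon_m$ is available, the theorem can be applied to that model. The simulation lemma then bounds the true loss by $\epsilon L+2\gamma\epsilon_mL^2$.

**Lookahead vs pure planning:** With $T=AN$, a controller can read the reachable part of a deterministic task and needs no memory. With $A=2$ and $T=\lfloor N/(2\ln^6N)\rfloor$, it still needs $(1-o(1))N/\log N$ bits. The memory requirement thus stays nearly linear until the planner can read nearly the whole task. Below that point, halving the memory requires squaring the budget.

**Sparse vs uniformly accurate value functions:** The bound in [1] is stated in terms of $\epsilon_v=\max_s|\hat V(s)-V^*(s)|$. On our hard tasks with $\ell\le L$, every optimal value is either 0 or at least $L/4$, and there are $2^{N-o(N)}$ possible live sets. Storing a $\hat V$ with $\epsilon_v<L/8$ therefore takes $(1-o(1))N$ bits. A memory-optimal agent has to give up uniform accuracy. Ours keeps accurate values at a few states and no values elsewhere.

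## 5 Planning Beyond Rollouts

### 5.1 Reducing memory with implicit pruning sets

A model can often be evaluated at states that no current rollout has reached. Such calls may look irrelevant to the current decision, but they change the exchange rate.

**Theorem 3** (Free queries). *Let $v\ge2$ and $x=vA\log N$. For every layering of depth $\ell$, a free-query agent is optimal on all goal tasks with*
$$B\le N/v,\qquad T\le x^{\,C\log(2\min\{\ell,x\})}.$$

*Proof.* See Appendix A.4. ∎

The agent stores a few dead states, called anchors. All their descendants are dead and may be pruned from a search. Listing these descendants would cost too much memory, but the model can generate them, and function inversion turns this generator into a membership test. After pruning, the search can go twice as deep, which exposes further descendants to prune. Logarithmically many rounds suffice.

**Free queries vs rollouts:** Take $A=2$ and $B=\lfloor N/\log^2N\rfloor$, with $N$ large. By Theorem 1, a rollout agent needs $T>N/(2\ln^6N)$ to guarantee even half of the optimal return. By Theorem 3, a free-query agent is exactly optimal with $T=\exp(O((\log\log N)^2))$.

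### 5.2 Additional settings: general rewards, continuous states and limited training

The following corollaries are proved in Appendix A.5.

**General rewards:** Theorem 3 extends to all finite deterministic MDPs. It gives a power law whose exponent depends only logarithmically on the horizon.

**Corollary 2.** *For $v\ge2$ and $\epsilon\in(0,1)$, a free-query agent satisfies $J^*-J^\pi\le\epsilon L$ on every deterministic MDP with*
$$B\le N/v,\qquad T\le\big(vAL\log (N)/\epsilon\big)^{C\log(2L/\epsilon)}.$$

**Continuous states:** Free queries help because states have short names. With real-valued states, the logarithmic law returns.

**Corollary 3.** *The bound of Theorem 1 holds for all measurable free-query agents on goal tasks whose layers are copies of $[0,1]$ and which have at most $N$ states reachable from $\rho_0$.*

**Limited training:** In the worst case, rollouts also replace very little training. Note that $AN$ training calls reveal a deterministic task completely.

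**Corollary 4.** *In the setting of Theorem 1, let the trainer have unlimited storage but see the task only through $n$ model calls at states of its choice. If the rollout agent achieves $J^\pi\ge J^*/2$ on all tasks and $N$ is large enough, then $n\ge cN/\log^2N$.*

## 6 Conclusion

In the worst case, planning by rollouts reduces the memory of a policy by a factor logarithmic in the budget. H-step lookahead with a sparse terminal value function achieves this reduction optimally. Much larger savings are possible in finite deterministic tasks, but they require calling the model outside the rollout tree.

The leading constant is determined only for goal tasks, and Theorem 2 leaves a gap polynomial in $\Lambda$. We do not know whether Theorem 3 is optimal or whether it extends to stochastic dynamics. Structured tasks may allow greater savings than these worst-case bounds.

## Appendix A: Theory

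### A.1 Memory needed by rollout agents

We construct a random task, state an information bound for it, and deduce Theorem 1. The information bound is proved in A.2. Mutual information is measured in nats.

**The random task.** Let $W$ be even, identify each layer with $[W]$, and identify the actions with $\mathbb Z_A$. Choose labels $z_\ell:[W]\to\{0,1\}$ uniformly among the labelings with $W/2$ ones. The goals are the states of label 1. Write $D_i=z_i^{-1}(0)$. For $i=\ell-1,\dots,0$, make the following choices with fresh randomness.

1. Choose a uniform bijection $y_{i,0}:\mathcal S_i\to\mathcal S_{i+1}$, and set $z_i=z_{i+1}\circ y_{i,0}$.
2. For each nonzero $j\in\mathbb Z_A$, choose a map $y_{i,j}:\mathcal S_i\to D_{i+1}$. Its restrictions to the two label classes of $\mathcal S_i$ are independent uniform bijections onto $D_{i+1}$.
3. Choose independent uniform offsets $c_i(u)\in\mathbb Z_A$ for $u\in\mathcal S_i$.

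Action $c_i(u)+j$ takes $u\in\mathcal S_i$ to $y_{i,j}(u)$. We call $j$ the *port* of this action. A state is live exactly when its label is 1, and only port 0 keeps a live state live.

The *record* of $u\in\mathcal S_i$ is
$$R_i(u)=(c_i(u),y_{i,0}(u),\dots,y_{i,A-1}(u))\quad(i<\ell),\qquad R_\ell(u)=z_\ell(u).$$
Let $X_i=(R_i(u))_u$ and $X=(X_0,\dots,X_\ell)$. For $i<\ell$, the later records $X_{>i}$ determine $z_{i+1}$. Given $X_{>i}$, each single record $R_i(u)$ has the same law $q_i$. Under $q_i$, the offset $c$ is uniform, $y_0$ is uniform on $\mathcal S_{i+1}$, and the other $y_j$ are uniform on $D_{i+1}$, all independently. The law $q_\ell$ is that of a fair bit.

**Marked trees.** A *tree* is a complete $A$-ary tree of depth $\ell$, with edges indexed by actions and with each depth-$i$ node named by a state of $\mathcal S_i$. Names may repeat and need not agree with any transition function. A *marked tree* also has a distinguished leaf, and the path to it is the *spine*.

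The *unfolding* of $u\in\mathcal S_i$ is the depth-$(\ell-i)$ tree listing the outcome of every action sequence from $u$. For $u\in\mathcal S_0$, let $\tau(u)$ be its unfolding, with the spine that always follows port 0.

**Lemma 2** (Information in a rollout tree). *Let $\theta\in\{0,1\}^B$ be a function of $X$, and let $\eta\in(0,1)$. Let $F(\theta,b,\tau)\in[\eta,2]$ satisfy $F(\theta,0,\tau)+F(\theta,1,\tau)=2$ for all strings $\theta$ and marked trees $\tau$. If $u$ is uniform on $\mathcal S_0$ and independent of $X$, then for every integer $n\ge1$,*
$$\mathbb E\ln F(\theta,z_0(u),\tau(u))\le\frac{B\ln2}{W}+(\ell+1)\Delta,$$
*where*
$$\Delta=\frac1{2n\eta^2}+\frac{3nA^\ell\ln W+8A\eta^{-2}\ln(e^2W)}{W}.$$

*Proof of Theorem 1.* Fix a small $\eta>0$, depending only on $\xi$. Let $\ell$ be the least positive integer with
$$\ell(T+1)\le\eta A^\ell. \tag{1}$$
Minimality gives $A^\ell\le2A\ell T/\eta$. Hence $\ell\le h+1+\log(2\ell/\eta)$, which implies $\ell+1\le h+C_\xi\ln(2+h)$ and $\ell=O_\eta(\ln N)$.

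Set $W=2\lfloor N/(2\ell+2)\rfloor$. Place the leftover states in the last layer as unreachable non-goal states, and ignore them from now on. Take $n=\lceil(\ell+1)/\eta^3\rceil$. For large $N$,
$$(\ell+1)\Delta\le\frac\eta2+O_\eta\!\Big(\frac{AT\ln^5N}{N}\Big)\le\eta. \tag{2}$$

By averaging, fix the agent's seed so that it reaches a goal with probability at least $\alpha$, over the random task and a uniform live start. The agent is now deterministic, and $\theta$ is a function of the task.

**Running the controller on a tree.** Given $\theta$ and any marked tree, simulate the first $\ell$ environment steps as follows. Initially only the root is exposed. To answer a model call or environment transition at $(s,a)$, take the earliest exposed node named $s$, expose its $a$-child, and return that child's name with reward zero. If the node is a leaf, return $s$ with reward zero. Stop if the controller breaks its access rule or budget.

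Let $E(\theta,\tau)\in\{0,1\}$ indicate that the marked leaf is exposed. The simulation does not use the mark, and it exposes at most $\ell(T+1)$ leaves. Write $Z=z_0(u)$ and $E=E(\theta,\tau(u))$. The bit $Z$ is uniform.

**Live starts.** On an unfolding, the simulation agrees with the true episode up to and including the first time a goal state is returned. The marked leaf is the only node named by a goal. Therefore
$$\Pr(E=1\mid Z=1)\ge\alpha. \tag{3}$$

**Dead starts.** Fix $(k_0,\dots,k_{\ell-1})\in\mathbb Z_A^\ell$. At every dead state $s$ of each layer $i<\ell$, replace $c_i(s)$ by $c_i(s)+k_i$ and $y_{i,j}(s)$ by $y_{i,j+k_i}(s)$. This changes neither the task nor $\theta$. It also preserves the law of $X$, because, given the labels, the $A$ port maps on $D_i$ are independent uniform bijections onto $D_{i+1}$, independent of all other choices.

Now let the $k_i$ be independent and uniform. From a dead start, the $i$-th spine action becomes $c_i(s_i)+k_i$, where $s_i$ depends only on $X$, the start and $k_0,\dots,k_{i-1}$. So the marked leaf is uniform, while the exposed set is unchanged. By (1),
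$$\Pr(E=1\mid Z=0)\le\eta. \tag{4}$$

**Applying Lemma 2.** Denote the probabilities in (3) and (4) by $\alpha'$ and $\delta'$. Then
$$\frac{I(Z;E)}{\ln2}=\mathcal H\Big(\frac{\alpha'+\delta'}2\Big)-\frac{\mathcal H(\alpha')+\mathcal H(\delta')}2\ \ge\ \psi(\alpha)-\omega(\eta),$$
where $\omega(\eta)\to0$ as $\eta\to0$. This uses the uniform continuity of $\mathcal H$ and the monotonicity of $\psi$.

Let $P(b\mid e)=\Pr(Z=b\mid E=e)$, taking the value $1/2$ if the conditioning event is null. Define
$$F(\theta,b,\tau)=\eta+2(1-\eta)\,P\big(b\mid E(\theta,\tau)\big).$$
This function meets the conditions of Lemma 2. By concavity of the logarithm,
$$\mathbb E\ln F(\theta,Z,\tau(u))\ge(1-\eta)\,\mathbb E\ln\big(2P(Z\mid E)\big)=(1-\eta)I(Z;E).$$
Lemma 2 and (2) now give
$$B/W\ge(1-\eta)(\psi(\alpha)-\omega(\eta))-\eta/\ln2.$$
Since $W=(1-o(1))N/(\ell+1)$, taking $\eta$ small and then $N$ large proves the theorem. ∎

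### A.2 Information in a rollout tree

Records within a layer are dependent, because they come from bijections. We first show that this dependence has little effect on products of bounded weights.

**Lemma 3.** *Let $a_1,\dots,a_m:[m]\to(0,\infty)$ satisfy $\max a_u\le K\min a_u$ for each $u$. Let $\bar a_u$ be the average of $a_u$. For a uniform permutation $\sigma$ of $[m]$,*
$$\mathbb E\prod_u a_u(\sigma(u))\le(e^2m)^K\prod_u\bar a_u.$$

*Proof.* Rescale so that $\max a_u=1$. Put $s_u=m\bar a_u\ge m/K$ and $k_u=\lceil s_u\rceil\le m$. The left side is the permanent of the matrix with rows $a_u$, divided by $m!$.

Brègman's theorem [20] bounds the permanent of a 0/1 matrix with positive row sums $d_u$ by $\prod_u(d_u!)^{1/d_u}$. Each row $a_u$ is a convex combination of 0/1 rows with at most $k_u$ ones. The permanent is linear in each row and $(d!)^{1/d}$ is increasing, so our permanent is at most $\prod_u(k_u!)^{1/k_u}$. From $k!\le ek(k/e)^k$ we get
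$$(k_u!)^{1/k_u}\le\frac{s_u}{e}\Big(1+\frac Km\Big)(em)^{K/m}.$$
Multiply over $u$ and divide by $m!\ge(m/e)^m$. ∎

Now fix $X_{>i}$, and let $\lambda_u$, for $u\in\mathcal S_i$, be positive functions of a record, each with ratio of maximum to minimum at most $K$. We claim that
$$\ln\mathbb E\Big[\prod_u\lambda_u(R_i(u))\Bigm|X_{>i}\Big]\le2AK\ln(e^2W)+\sum_u\ln\mathbb E_{R\sim q_i}\lambda_u(R). \tag{5}$$
For $i<\ell$, condition on $y_{i,0}$ and the offsets, and apply Lemma 3 to the other $2(A-1)$ bijections one at a time. Each application averages one coordinate over $D_{i+1}$ for the states of one label class. Averaging preserves the ratio bound. Then average the independent offsets, and apply Lemma 3 to $y_{i,0}$. For $i=\ell$, write $z_\ell(u)=\mathbf 1\{\sigma(u)\le W/2\}$ and apply Lemma 3 once.

*Proof of Lemma 2.* We replace the records along the spine by fresh ones, starting at the root. Each replacement will be charged to the information that $\theta$ carries about one layer.

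**Step 1: hybrid trees.** Fix $X$, and hence $\theta$. A random *prefix* $P$ of length $i$ consists of the following independent choices for each $t<i$: a uniform name $u_t\in\mathcal S_t$, a uniform action $a_t$, and uniform states $w_{t,j}\in D_{t+1}$ for $j\ne0$.

For $u\in\mathcal S_i$, define the marked tree $\tau_i(P,u)$ as follows. At depth $t<i$, the spine node is named $u_t$ and the spine continues by action $a_t$. Action $a_t+j$, for $j\ne0$, leads to the unfolding of $w_{t,j}$. At depth $i$, the spine enters the unfolding of $u$, and from there it follows port 0. Put
$$g_i(u)=\mathbb E_P\,F(\theta,z_i(u),\tau_i(P,u)),\qquad \Phi_i=\mathbb E_X\frac1W\sum_{u\in\mathcal S_i}\ln g_i(u),$$
and set $\Phi_{\ell+1}=0$. The quantity to be bounded is $\Phi_0$. We will show that
$$\Phi_i-\Phi_{i+1}\le\frac{I(X_i;\theta\mid X_{>i})}{W}+\Delta\qquad(0\le i\le\ell). \tag{6}$$
By the chain rule, the information terms sum to $I(X;\theta)\le B\ln2$. So (6) implies the lemma.

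**Step 2: isolating one record.** Let $i<\ell$. The *stub* of a prefix is the part of its hybrid tree down to depth $i+1$, with the depth-$i$ spine node and its children left blank. It includes the first $i$ spine actions. A stub has at most $2A^\ell$ names, so the natural logarithm of the number of possible stubs is at most
$$2A^\ell\ln W+\ell\ln A\le3A^\ell\ln W.$$

Given a stub $\kappa$, a name $u\in\mathcal S_i$ and a record $R=(c,y_0,\dots,y_{A-1})$, fill in the blanks using $u$ and $R$. Attach the true unfoldings at all depth-$(i+1)$ nodes. Continue the spine by action $c$ and then by port 0. Let $f(\kappa,u,R)$ be the value of $F$ on this marked tree, with label $z_{i+1}(y_0)$. The function $f$ is determined by $(\theta,X_{>i})$.

Let $G(u,R)=\mathbb E_\kappa f(\kappa,u,R)$, where $\kappa$ is the stub of a random prefix given $X$. By construction,
$$g_i(u)=G(u,R_i(u)),\qquad g_{i+1}(y)=\mathbb E_{u,R}\big[G(u,R)\mid y_0=y\big]. \tag{7}$$
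In $\mathbb E_{u,R}$, the name $u$ is uniform and $R\sim q_i$ is independent of it.

**Step 3: sampling stubs.** The function $G$ may depend on all of $X_i$, through the law of the stub. We approximate it by a function with a short description. Given $X$, draw $n$ independent stubs $Y=(\kappa_1,\dots,\kappa_n)$, and define
$$\tilde G(u,R)=\frac1n\sum_{k=1}^n f(\kappa_k,u,R),\qquad \tilde g(y)=\mathbb E_{u,R}\big[\tilde G(u,R)\mid y_0=y\big],\qquad \lambda_u(R)=\frac{\tilde G(u,R)}{\tilde g(y_0)}.$$
Given $X$, the first two are unbiased for $G$ and $g_{i+1}$, and $\tilde G(u,R)$ has variance at most $1/n$. For $t,\mu\ge\eta$, Taylor's theorem gives
$$\ln t\ge\ln\mu+\frac{t-\mu}{\mu}-\frac{(t-\mu)^2}{2\eta^2}.$$
With (7) and Jensen's inequality, this yields
$$\mathbb E_Y\ln\tilde G(u,R_i(u))\ge\ln g_i(u)-\frac1{2n\eta^2},\qquad \mathbb E_Y\ln\tilde g(y)\le\ln g_{i+1}(y).$$
Since $y_{i,0}$ is a bijection, $\sum_u\ln\tilde g(y_{i,0}(u))=\sum_y\ln\tilde g(y)$. Hence
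$$\Phi_i-\Phi_{i+1}\le\frac1W\,\mathbb E\sum_u\ln\lambda_u(R_i(u))+\frac1{2n\eta^2}. \tag{8}$$

**Step 4: change of measure.** The functions $\lambda_u$ are determined by $(\theta,Y,X_{>i})$. They take values in $[\eta/2,2/\eta]$ and satisfy $\mathbb E_{u,R}\lambda_u(R)=1$. By Jensen's inequality, $\sum_u\ln\mathbb E_{q_i}\lambda_u\le0$.

Fix $(\theta,Y,X_{>i})$, and let $\nu$ be the conditional law of $X_i$. Let $\mu$ be its law given $X_{>i}$ alone. Apply the Donsker–Varadhan inequality
$$\mathbb E_\nu\varphi\le D_{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^{\varphi}$$
to $\varphi=\sum_u\ln\lambda_u(R_i(u))$, and bound the last term by (5) with $K=4/\eta^2$. Averaging over the conditioning gives
$$\mathbb E\sum_u\ln\lambda_u(R_i(u))\le I(X_i;\theta,Y\mid X_{>i})+8A\eta^{-2}\ln(e^2W).$$
The entropy of $Y$ is at most $3nA^\ell\ln W$, so
$$I(X_i;\theta,Y\mid X_{>i})\le I(X_i;\theta\mid X_{>i})+3nA^\ell\ln W.$$
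Substituting into (8) proves (6) for $i<\ell$.

**Step 5: the last layer.** For $i=\ell$, the stub is the whole hybrid tree with the name of the marked leaf left blank. A record $R$ is a bit. Let $f(\kappa,u,R)$ be the value of $F$ with label $R$ on the tree completed by the name $u$. This function is determined by $\theta$.

Define $G$ and $\tilde G$ as before, and put $\lambda_u=\tilde G(u,\cdot)$. Again $g_\ell(u)=G(u,R_\ell(u))$, so (8) holds with $\Phi_{\ell+1}=0$. The normalization of $F$ gives $\mathbb E_{q_\ell}\lambda_u=1$. Step 4 therefore applies unchanged and proves (6) for $i=\ell$. ∎

### A.3 H-step lookahead in stochastic discounted MDPs

*Proof of Theorem 2.* For the lower bound, apply Theorem 1 with $\xi=1/8$. Its tasks have $\ell+1\le C(1+h)\le L$, so $J^*=\gamma^\ell L/2\ge L/8$. A loss of at most $L/16$ then implies $J^\pi\ge J^*/2$. Since $\psi(1/2)\ge1/4$, we get $B\ge N/(8(\ell+1))$.

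For the upper bound, put $x=2AL/\epsilon\ge8$, so that $\Lambda=\ln x$. If $\ln T<60\Lambda^2$, storing an optimal action at every state meets the bound. Otherwise set
$$m=\lceil x^9\rceil,\qquad H_0=\lceil L\ln(4L/\epsilon)\rceil\le x^2,\qquad H=\min\Big\{H_0,\Big\lfloor\frac{\ln(T/2)}{10\Lambda}\Big\rfloor\Big\}.$$
Note that $Am\le x^{10}$.

**The agent.** The trainer stores two sets of states, $\mathcal K$ and $\mathcal E$, chosen below. On $\mathcal K$ it stores $\hat V$, which is $V^*$ rounded down to a multiple of $\epsilon/4$. Elsewhere $\hat V=0$. On $\mathcal E$ it stores optimal actions, which the controller plays directly.

At a state $s\notin\mathcal E$, the controller runs a breadth-first search. Each state first found at depth less than $H$ is expanded once, with $m$ samples per action. This takes at most $2(Am)^H\le T$ calls. Let $U$ be the set of expanded states and $\tilde p$ the empirical kernel. The controller computes the unique solution of
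$$\tilde Q(u,a)=r(u,a)+\gamma\,\tilde p\tilde V(u,a),\qquad \tilde V(u)=\max\big\{\hat V(u),\max_a\tilde Q(u,a)\big\}\qquad(u\in U),$$
with $\tilde V=\hat V$ outside $U$. It plays an action $\tilde a$ maximizing $\tilde Q(s,\cdot)$.

**Sampling error.** Let $\beta=\max_{u\in U,a}|(\tilde p-p)V^*(u,a)|$. At most $(Am)^H$ pairs are expanded. Conditionally on earlier samples, each error is centered and sub-Gaussian with variance proxy $L^2/(4m)$. The maximal inequality gives
$$2L\,\mathbb E\beta\le2L^2\sqrt{\frac{\ln(2(Am)^H)}{2m}}\le\frac{5L^2}{x^3}\le\frac\epsilon2.$$

**Loss of one decision.** Since $\hat V\le V^*$, the function $V^*+\beta L$ is a supersolution of the planning equations. Hence $\tilde Q\le Q^*+\beta L$.

For the other direction, follow $\pi^*$ in $\tilde p$ from $s_0=s$. Let $\zeta$ be the first time $t\ge1$ at which $s_t\in\mathcal K$ or $s_t\notin U$. Terminal terms are zero when $\zeta=\infty$. Unrolling the planning equations and the Bellman equation for $V^*$ gives
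$$\tilde Q(s,\pi^*(s))\ge\mathbb E\Big[\sum_{t<\zeta}\gamma^tr(s_t,\pi^*(s_t))+\gamma^\zeta\hat V(s_\zeta)\Big]\ge V^*(s)-\beta L-\mathbb E\big[\gamma^\zeta(V^*-\hat V)(s_\zeta)\big].$$

Let $f_{\mathcal K}(s)$ be the probability, over the samples and this chain, that $\zeta<\infty$ and $s_\zeta\notin\mathcal K$. On this event the chain visits a state at each search depth $1,\dots,H$, and none of these $H$ distinct states belongs to $\mathcal K$. In particular $\zeta\ge H$. Combining the preceding bounds,
$$\mathbb E[V^*(s)-Q^*(s,\tilde a)]\le\frac{3\epsilon}4+L\gamma^Hf_{\mathcal K}(s). \tag{9}$$
It suffices to make the last term at most $\epsilon/4$ outside $\mathcal E$. The performance difference identity then gives $V^*-V^\pi\le\epsilon L$ at every state.

**Choosing what to store.** If $H=H_0$, then $L\gamma^H\le\epsilon/4$, and nothing needs to be stored. Otherwise $H\ge\ln T/(20\Lambda)\ge3\Lambda$. Include each state in $\mathcal K$ independently with probability
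$$\delta=\ln(4LH/\epsilon)/H\le3\Lambda/H\le1.$$
Neither the search nor the chain run until it exits $U$ depends on $\mathcal K$. Thus $\mathbb Ef_{\mathcal K}(s)\le e^{-\delta H}=\epsilon/(4LH)$.

Let $\mathcal E=\{s:f_{\mathcal K}(s)>\epsilon/(4L)\}$. Markov's inequality gives $\mathbb E|\mathcal E|\le N/H\le\delta N$. The trainer can therefore choose $\mathcal K$ with $|\mathcal K|+|\mathcal E|\le2\delta N$.

The stored table has at most $2\delta N$ nonblank entries, each with at most $(4L/\epsilon+2)(A+1)\le x^2$ possible contents. With $t=1/(Hx^2)$, the number of such tables is at most
$$\sum_{k\le2\delta N}\binom Nk x^{2k}\le t^{-2\delta N}(1+tx^2)^N\le\exp(25N\Lambda^2/H).$$
Since $H\ge\ln T/(20\Lambda)$, the index of the table fits in the stated number of bits. ∎

### A.4 Planning with free queries

We use the theorem of Fiat and Naor in its non-uniform, worst-case form (see also [18]).

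**Lemma 4** (Fiat and Naor [14]). *For all integers $n\ge2$ and $q\ge1$, there is an algorithm with the following property. Every function $f:[n]\to[n]$ has an advice string of at most $C(1+n/q)\log^Cn$ bits with which the algorithm finds a preimage of any given point in the image of $f$, using at most $Cq^3\log^Cn$ evaluations of $f$.*

Stopping the algorithm at its budget and checking its answer decides membership in the image exactly, at the cost of one more evaluation.

*Proof of Theorem 3.* Let $k=\lceil x^{C_1}\rceil$ for a large absolute constant $C_1$, so that $k\ge\max\{A+1,\log N\}$. If $k>N$, the controller can query all $AN$ pairs within its budget. Assume $k\le N$, and put $J=\lceil\log\min\{\ell,k\}\rceil$.

For a set of states $P$, let $\mathrm{Ball}_P(u,d)$ be the set of states reachable from $u$ in at most $d$ steps along a path lying entirely outside $P$. It is empty if $u\in P$.

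**Pruning sets.** We construct sets of dead states $P_0\subseteq\dots\subseteq P_J$ such that
$$|\mathrm{Ball}_{P_j}(u,2^j)|\le k\quad\text{for every dead state }u. \tag{10}$$
The set $P_0=\emptyset$ works because $k\ge A+1$.

Given $P_j$, put $b_j(u)=\mathrm{Ball}_{P_j}(u,2^{j+1})$. Every path from a dead state consists of dead states. Splitting such a path into two halves and using (10) gives $|b_j(u)|\le k^2$ for dead $u$.

Scan the dead states in a fixed order, starting with no state covered. Whenever $b_j(u)$ contains more than $k$ uncovered states, declare $u$ an *anchor* and cover all of $b_j(u)$. This creates at most $N/k$ anchors. Let $P_{j+1}$ be the union of $P_j$ and the covered states, all of which are dead. For every dead $u$,
$$\mathrm{Ball}_{P_{j+1}}(u,2^{j+1})\subseteq b_j(u)\setminus P_{j+1},$$
and the right side has at most $k$ elements. This proves (10) for $j+1$.

**Membership tests.** Suppose membership in $P_j$ can be decided exactly with $t_j$ model calls, where $t_0=0$. Store the list of anchors of round $j$. For an anchor index $a$ and $i\in[k^2]$, let $f_j(a,i)$ be the $i$-th state of that anchor's set $b_j$ in breadth-first order. If the set has fewer than $i$ states, let $f_j(a,i)=N+1$. Padding the domain with further inputs mapped to $N+1$ makes $f_j$ a function from $[Nk]$ to $[Nk]$.

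One evaluation of $f_j$ is a breadth-first search from a stored anchor. It uses at most $Ak^2$ direct model calls and $Ak^2+1$ membership tests for $P_j$.

A state belongs to $P_{j+1}$ exactly when it belongs to $P_j$ or to the image of $f_j$. Store the advice of Lemma 4 for $f_j$, with $q=k^2$. This takes at most $C(N/k)\log^CN$ bits, and an image test takes at most $k^C$ evaluations. Consequently
$$t_{j+1}\le t_j+k^C(Ak^2+1)(t_j+1),$$
and so $t_J+1\le k^{CJ}$.

**Deciding whether a state is live.** As in Lemma 1, also store the live bits for the residue class of layers modulo $k$ that has the fewest states. This takes at most $N/k$ bits.

Given $u\in\mathcal S_i$, let $i'\ge i$ be the first layer that is stored or is the last. Then $i'-i\le2^J$. Enumerate $\mathrm{Ball}_{P_J}(u,i'-i)$, stopping if $k+1$ states are found.

- If $k+1$ states are found, then $u$ is live by (10).
- Otherwise the whole ball is known. A path to a live state contains only live states, so it avoids $P_J$. Hence $u$ is live exactly when the ball contains a live state of layer $i'$. This is read from memory or, in the last layer, from the reward.

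The controller applies this test to the $A$ successors of its current state and moves to a live one whenever possible. It is therefore optimal, and it uses
$$T\le k^{C(J+1)}\le x^{C\log(2\min\{\ell,x\})}$$
calls. The anchors, advice and live bits occupy at most $C(J+1)(N/k)\log^CN$ bits, where $C$ does not depend on $C_1$. Since $J\le1+\log N$, this is at most $N/v$ when $C_1$ is large enough. ∎

### A.5 General rewards, continuous states and limited training

*Proof of Corollary 2.* Let $\ell=\lceil L\ln(4L/\epsilon)\rceil$ and $\delta=\epsilon/(4\ell)$. Form a goal task with states $(t,s,b)$, where $0\le t\le\ell$ and $b$ is an integer with $0\le b\le L/\delta$. If action $a$ takes $s$ to $s'$, then for $t<\ell$ it takes $(t,s,b)$ to
$$\big(t+1,\ s',\ \max\{0,\ b-\lfloor\gamma^tr(s,a)/\delta\rfloor\}\big).$$
The goals are the states $(\ell,s,0)$. This task has $N'\le N(2L/\epsilon)^C$ states, and each of its model calls needs at most one call to the original model. Apply the construction of A.4 with $vN'/N$ in place of $v$. The memory is at most $N/v$.

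At state $s$, test all values of $b$ to find the largest one for which $(0,s,b)$ is live. Play an action $a$ whose successor is live. This $b$ is the best rounded $\ell$-step return in units of $\delta$, so
$$Q^*(s,a)\ge b\delta\ge V^*(s)-\ell\delta-\gamma^\ell L\ge V^*(s)-\epsilon.$$
Hence $V^*-V^\pi\le\epsilon L$. The bound on $T$ follows because there are at most $(2L/\epsilon)^C$ values of $b$ and $\log(2\ell)\le C\log(2L/\epsilon)$. ∎

*Proof of Corollary 3.* Embed a task from A.1 by giving each state an independent uniform name in its layer's copy of $[0,1]$. Every other point has default behavior: it gives reward zero and moves to the point 0 of the next layer, or stays fixed in the last layer.

Modify the controller so that any query at a point other than the name of an already seen state receives the default answer without a model call. Fix the original task, the seed and a string $\theta$. Each query of the modified controller depends only on names already seen, so it equals an unseen name with probability zero. The modified and original runs therefore agree almost surely. There are only $2^B$ strings, so they also agree almost surely for the string chosen by the trainer.

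Including the names in the shared seed turns the modified agent into a $(B,T)$ rollout agent for the original task, with the same return. The proof of Theorem 1 applies to it. ∎

*Proof of Corollary 4.* Each training call returns a state and a binary reward. Given the shared seed, the $n$ answers determine the trainer's queries and its output. The trainer can therefore be replaced by one that stores only these answers, using $n\lceil\log(2N)\rceil$ bits. Theorem 1 with $\alpha=1/2$ and $\xi=1/8$ bounds this quantity below by $N/(8(\ell+1))$, and $\ell=O(\log N)$. ∎
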